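\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\SCAL{{\mbox{\tiny SCAL}}}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large Optimal oracle inequalities for inverse probability weighting\\ with misspecified propensity score models\\[.05in] and high-dimensional data}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Inverse probability weighting usually relies on a logistic propensity score model that is at best approximately true. We determine how closely a data-driven method can match the best member of such a model, without an outcome model. Maximum likelihood and calibrated estimation do not match it within any constant factor. We construct sequentially calibrated weights whose worst-case bias over bounded outcomes is at most twice that of any logistic score with $s$ nonzero coefficients, plus a term of order $\{s\log(np)/n\}^{1/2}$. Overlap is the only condition placed on the distribution of treatment and covariates. No estimator can improve the factor 2, and no fitted logistic score can improve $3-2/(p+1)$. For square-integrable outcomes, the benchmark is the mean squared relative error that motivates calibrated estimation. If the true score is bounded below by $\delta$, this error can be minimized only up to a factor of order $1/\delta$. Nevertheless, a Winsorized estimator of the population mean attains the factor 2, which is again optimal. Our search over all sparse models is exponential in cost, and we prove that no statistical query algorithm of polynomial complexity attains a finite factor for the worst-case bias over bounded outcomes.

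\section{Introduction}

Weighting by the inverse of the propensity score (Rosenbaum \& Rubin 1983) is a basic way to remove confounding from an observational study. In practice the score comes from a working model, most often a logistic regression, which is seldom exactly true. Kang \& Schafer (2007) showed that a slight error in this model can produce a large error in the weighted estimate.

A common response is to fit the model by balancing covariates (Graham et al.~2012; Hainmueller 2012; Imai \& Ratkovic 2014). Tan (2017) gave a justification that needs no outcome model. The bias of a weighted estimator is governed by the relative errors of the score, and the calibration loss controls their mean square in a way that the likelihood does not. He also bounded the distance between the Lasso penalized calibrated estimator and its limiting version in high dimensions. Later work obtained root-$n$ inference when one working model is correct (Tan 2020; Liu et al.~2023; Wang \& Shah 2024).

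Two questions are left open by this theory. First, suppose that some member of the model gives a small bias. Does the fitted score then give a comparably small bias, and if not, what is the best comparison that any method can guarantee? The difficulty is that the bias of a given score cannot be estimated uniformly well, so it cannot simply be minimized. Second, can the best comparison be achieved in high dimensions, without assuming that the limit of a misspecified fit is sparse or bounded?

We answer both questions. For bounded outcomes, the bias of maximum likelihood and calibrated estimation can be of the order of the square root of the smallest bias in the model. The best possible guarantee is twice the smallest bias, and weights can attain it only by leaving the logistic model, once $p\ge2$. We obtain such weights by a sequential form of calibration, which amounts to taking weighted medians of logistic weights. The resulting oracle inequality is nonasymptotic and adapts to sparsity. It involves no compatibility condition and no bound on the covariates or coefficients.

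For square-integrable outcomes, the answer has two sides. The mean squared relative error cannot be minimized within any factor that is free of the overlap constant. Yet the bias bound that its minimizer would provide is attainable, within the optimal factor 2, by combining our weights with a data-driven Winsorization of the outcomes.

The constants 2 and 3 are familiar from density estimation (Yatracos 1985; Bousquet et al.~2019), and our algorithm uses defensive forecasting (Vovk et al.~2005). Section~\ref{sec:background} fixes notation, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} gives extensions and a comparison with these and other works. All proofs are in the Supplementary Material.

\section{Background: causal inference and relative errors} \label{sec:background}

We observe independent copies of $(Y,T,X)$, where $T\in\{0,1\}$ is a treatment, $X$ is a covariate vector, and $Y$ equals the potential outcome $Y^1$ when $T=1$. The parameter is $\mu^1=E(Y^1)$. Write $\pi^*(x)=P(T=1|X=x)$ and $m^*(x)=E(Y^1|X=x)$. We assume
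\begin{itemize}
\item[(i)] Unconfoundedness: $T$ and $Y^1$ are independent given $X$;
\item[(ii)] Overlap: $\pi^*(x)\ge\delta$ for a known $\delta\in(0,1/2]$, which may depend on the sample size.
\end{itemize}
The working model is
\begin{align}
\pi(x;\gamma)=[1+\exp\{-\gamma^\T f(x)\}]^{-1},\qquad f=(1,f_1,\ldots,f_p)^\T, \label{model}
\end{align}
where the $f_j$ are arbitrary known functions. Let $s(\gamma)$ be one plus the number of nonzero slopes in $\gamma$.

For a function $\pi$ with values in $(0,1]$, the inverse probability weighted (IPW) average of $TY/\pi(X)$ has bias $E[\{\pi^*(X)/\pi(X)-1\}Y^1]$. Define
\begin{align*}
B_1(\pi)=E\left|\frac{\pi^*(X)}{\pi(X)}-1\right|,\qquad
B_2^2(\pi)=E\left\{\frac{\pi^*(X)}{\pi(X)}-1\right\}^2 .
\end{align*}
Then $B_1(\pi)$ is exactly the largest bias over outcomes with $|Y^1|\le1$. It is also the largest bias under $E\{(Y^1)^2|X\}\le1$, the type of condition used in Tan (2017, Proposition 3). Similarly, $B_2(\pi)$ is the largest bias under $E(Y^1)^2\le1$, and $B_2^2$ is Tan's mean squared relative error. When $\pi$ is estimated, these expectations are over a new $X$. We abbreviate $B_q\{\pi(\cdot;\gamma)\}$ to $B_q(\gamma)$ and put $B_q^*=\inf_\gamma B_q(\gamma)$.

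Below, $[y]_K=\max\{-K,\min(y,K)\}$, and $C$ denotes an absolute constant that may change between occurrences.

\section{Theory and methods} \label{sec:theory}

\subsection{Overview}

Fix $f$ and $\delta$. We say that a procedure has \emph{approximation factor} $A$ if
\[
\mbox{risk}\le A\times\mbox{benchmark}+o(1)
\]
as the sample size grows, uniformly over all distributions satisfying (i) and (ii). Uniformity matters. A nonparametric fit is eventually accurate at each fixed distribution, but this is of little help when the covariates are too rich for smoothing (Robins \& Ritov 1997). Our results give the following optimal factors.

\begin{center}
\begin{tabular}{llll}\hline
Procedure & Risk & Benchmark & Optimal factor\\ \hline
Logistic score, trimmed at $\delta$ & $EB_1(\hat\pi)$ & $B_1^*$ & between $3-2/(p+1)$ and 3\\
Any score & $EB_1(\hat\pi)$ & $B_1^*$ & 2\\
Any estimator, $|Y^1|\le1$ & $E|\hat\mu-\mu^1|$ & $B_1^*$ & 2\\
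Any score & $EB_2^2(\hat\pi)$ & $(B_2^*)^2$ & between $1/(32\delta)$ and $2/\delta$\\
Any estimator, $E(Y^1)^2\le1$ & $E|\hat\mu-\mu^1|$ & $B_2^*$ & 2\\ \hline
\end{tabular}
\end{center}

The upper bounds hold for every $f$ and $\delta$. The lower bounds hold for suitable bounded $f$, in the ranges of $(p,\delta)$ given in Proposition~\ref{pro-lower}. In the last row, 2 is the smallest constant valid for all $\delta$.

\subsection{Limits under model misspecification}

We begin with the usual methods. The likelihood and calibration losses are the averages of $\log(1+e^u)-Tu$ and $Te^{-u}+(1-T)u$ respectively, at $u=\gamma^\T f(X)$.

\begin{pro} \label{pro-loss}
For each $a\in(0,1)$ there is a distribution with $p=1$, $|f_1|\le1$ and $1/4\le\pi^*\le3/4$ such that
\[
B_1^*\le2a^2,\qquad B_1(\bar\gamma)\ge a/3 .
\]
Here $\bar\gamma$ minimizes the expected likelihood loss or the expected calibration loss, with or without a Lasso penalty.
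\end{pro}

Hence neither method has a finite factor. In the example, the model is exact outside a small group, and that group cancels the imbalance of the covariate in the rest of the population. Both methods see balanced means and make no adjustment. The next result applies to all methods.

\begin{pro} \label{pro-lower}
Let $p\ge1$. In each case below, there are a bounded $f$ and a constant $c>0$ such that, for every sample size and every procedure of the stated kind, the inequality holds under some distribution satisfying unconfoundedness and overlap.
\begin{itemize}
\item[(i)] Let $\delta\le1/4$ and $A<2$. Any fitted score has $EB_1(\hat\pi)\ge AB_1^*+c$. Any estimator has $E|\hat\mu-\mu^1|\ge AB_1^*+c$, with $|Y^1|\le1$.
\item[(ii)] Let $\delta\le1/4$ and $A<3-2/(p+1)$. Any score of the form $\pi(\cdot;\hat\gamma)$ or $\max\{\pi(\cdot;\hat\gamma),\delta\}$ has $EB_1(\hat\pi)\ge AB_1^*+c$.
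\item[(iii)] Let $\delta\le1/8$, $p\ge1/\delta$ and $A<1/(32\delta)$. Any fitted score has $EB_2^2(\hat\pi)\ge A(B_2^*)^2+c$.
\item[(iv)] Let $A<2$ and let $\delta$ be sufficiently small. Any estimator has $E|\hat\mu-\mu^1|\ge AB_2^*+c$, with $E(Y^1)^2\le1$.
\end{itemize}
\end{pro}

In (i) and (ii), $\pi^*$ can be arbitrarily close to $1/2$ and $B_1^*$ arbitrarily small. These factors therefore do not come from poor overlap or from a grossly wrong model.

\subsection{Sequentially calibrated estimation}

Ordinary calibration makes the residual $1-Tw(X)$ of a weight function $w$ orthogonal to the covariates. We calibrate it against functions that depend on $w$ itself. To see why, let $v$ be a competing weight function and $h=\mathrm{sign}(v-w)$. Then
\begin{align}
E(\pi^*|v-w|)=E\{h(1-Tw)\}+E\{h(\pi^*v-1)\}\le E\{h(1-Tw)\}+B_1(1/v). \label{idea}
\end{align}
The first term on the right is the mean of an observable quantity. If it is at most 0, the triangle inequality gives $B_1(1/w)\le2B_1(1/v)$. Our task is to make this term small for all competitors at once.

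\subsubsection{Computation}

Let the sample size be $3n$ with $n\ge3$, and divide the sample into three parts of size $n$. The first part supplies candidate weights, the second is used for calibration, and the third for estimation. Outcomes are used only in the third.

\emph{Candidates.} Put $v_\gamma(x)=1/\max\{\pi(x;\gamma),\delta\}$. Attach independent uniform variables $U_i$ on $(1,1/\delta)$ to the units of the first part. For each $S\subset\{0,\ldots,p\}$ containing 0, consider the patterns $(1\{v_\gamma(X_i)>U_i\})_{i\le n}$ produced by rational vectors $\gamma$ supported on $S$. For each pattern, keep the function $v_\gamma$ of the first such vector in a fixed enumeration. This gives at most $(n+1)^{|S|}$ candidates for $S$.

\emph{Test functions.} Define the continuous nondecreasing function
\[
\kappa(z)=-1/2\quad(z\le1/2),\qquad \kappa(z)=\min\{2z(z-1),1/2\}\quad(z\ge1/2).
\]
Each candidate $v$ for $S$ contributes two test functions of $x$ and $w\in[1,1/\delta]$,
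\begin{align}
[n\{v(x)-w\}]_1\qquad\mbox{and}\qquad\kappa\{v(x)/w\}, \label{tests}
\end{align}
each with mass $\{2(1+p)(1+n)\}^{-|S|}/4$. The first is a continuous version of the sign in (\ref{idea}), and the second is designed for $B_2$.

Let $g=(g_0,\ldots,g_p)^\T$ consist of functions to be balanced, with $g_0=1$ and $|g_j|\le1$. If $f$ is bounded, $g$ can be a rescaling of $f$. Add the test functions $\pm g_j(x)$, each with mass $1/\{4(1+p)\}$. List all test functions as $h_k$ and their masses as $\nu_k$, so that $\sum_k\nu_k\le1$. Let $\mathcal E=\{2^{-l}:1\le l\le\lceil\log_2n\rceil\}$.

\vspace{.1in}\noindent\textbf{Algorithm 1.} \emph{Sequential calibration.}
\begin{itemize}
\item[(i)] Set $W_0(k,\eta)=\nu_k$ for every $k$ and $\eta\in\mathcal E$.
\item[(ii)] For the units $i=1,\ldots,n$ of the second part:
\begin{itemize}
\item[(ii1)] Put $H_i(x,w)=\sum_{k,\eta}\eta W_{i-1}(k,\eta)h_k(x,w)$. Let $w_i(x)$ be the smallest $w\in[1,1/\delta]$ with $H_i(x,w)\le0$, or $1/\delta$ if there is none.
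\item[(ii2)] Set $W_i(k,\eta)=W_{i-1}(k,\eta)\big[1+\eta\delta\,h_k\{X_i,w_i(X_i)\}\{1-T_iw_i(X_i)\}\big]$.
\end{itemize}
\item[(iii)] Return $\hat w=n^{-1}\sum_{i=1}^nw_i$ and $\hat\pi_\SCAL=1/\hat w$.
\end{itemize}

Step (ii1) is a monotone search in one variable. With only the first test functions in (\ref{tests}), $w_i(x)$ would lie within $1/n$ of a weighted median of the candidate values $v(x)$.

\subsubsection{High-dimensional analysis}

Let
\[
\lambda_0=\left[\frac{\log\{n(1+p)\}}{n\delta}\right]^{1/2}.
\]
Our main result compares $\hat\pi_\SCAL$ with an arbitrary member of model (\ref{model}). The algorithm does not depend on that member, so the bounds can be optimized over it.

\begin{pro} \label{pro-main}
Let $\gamma$ be any fixed vector such that $s=s(\gamma)$ satisfies $s\lambda_0^2\le1$. With probability at least $1-3/n$,
\begin{align}
B_1(\hat\pi_\SCAL)&\le2B_1(\gamma)+Cs^{1/2}\lambda_0, \label{main1}\\
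B_2(\hat\pi_\SCAL)&\le(2/\delta)^{1/2}\{B_2(\gamma)+Cs^{1/2}\lambda_0\}, \label{main2}\\
\max_j\big|E[\{T\hat w(X)-1\}g_j(X)]\big|&\le C\lambda_0 . \label{main3}
\end{align}
\end{pro}

For fixed $\delta$ and $p\ge n$, the remainder in (\ref{main1}) has the order of the fast rate in Tan (2017, Corollary 3). That result compares the estimator with its own limit, under compatibility and boundedness conditions. Here the comparison is with the best sparse member of the model, and these conditions are absent. By (\ref{main3}), covariate balance is retained, and it holds in the population.

If a logistic score is required, one can project $\hat w$ onto the candidates. From now on, $\tilde E$ denotes the average over the third part.

\begin{cor} \label{cor-proper}
Let $s\ge1$ satisfy $s\lambda_0^2\le1$, and let $\hat v$ minimize $\tilde E\{T|\hat w(X)-v(X)|\}$ over the candidates with $|S|\le s$. With probability at least $1-4/n$,
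\[
B_1(1/\hat v)\le3\inf_{s(\gamma)\le s}B_1(\gamma)+Cs^{1/2}\lambda_0 .
\]
\end{cor}

We consider three estimators of $\mu^1$. The first is $\hat\mu_{\rm IPW}=\tilde E\{T\hat w(X)Y\}$. The second uses a known bound $E(Y^1)^2\le\sigma^2$, and Winsorizes just enough for the weighted sample to obey it:
\[
\hat\mu_{\rm W}=\tilde E\{T\hat w(X)[Y]_{\hat K}\},\qquad
\hat K=\sup\big\{K:\tilde E(T\hat w(X)[Y]_K^2)\le\sigma^2\big\}\in(0,\infty].
\]

The third is an augmented estimator for $|Y^1|\le1$. For each candidate $v$, sign $e=\pm1$ and $\eta\in\mathcal E$, let $W'_0(v,e,\eta)$ be the mass given to each test function of $v$. For the units $i=1,\ldots,n$ of the third part, put
\begin{align*}
m_i(x)&=\mathrm{sign}\sum_{v,e,\eta}e\eta W'_{i-1}(v,e,\eta)\{\hat w(x)-v(x)\},\\
W'_i(v,e,\eta)&=W'_{i-1}(v,e,\eta)\big[1+e\eta\delta T_i\{\hat w(X_i)-v(X_i)\}\{Y_i-m_i(X_i)\}/2\big].
\end{align*}
Then $\hat\mu_{\rm A}=n^{-1}\sum_i[m_i(X_i)+T_i\hat w(X_i)\{Y_i-m_i(X_i)\}]$.

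\begin{pro} \label{pro-mean}
Let $\gamma$ and $s$ be as in Proposition~\ref{pro-main}.
\begin{itemize}
\item[(i)] If $E\{(Y^1)^2|X\}\le\sigma^2$, then for every $\alpha\in\mathbb R^{1+p}$,
\[
E|\hat\mu_{\rm IPW}-\mu^1|\le\{2B_1(\gamma)+Cs^{1/2}\lambda_0\}\|m^*-\alpha^\T g\|_\infty+C\lambda_0\|\alpha\|_1+C\sigma(n\delta)^{-1/2}.
\]
\item[(ii)] If $E(Y^1)^2\le\sigma^2$, then
\[
E|\hat\mu_{\rm W}-\mu^1|\le\sigma\{2B_2(\gamma)+Cs^{1/2}\lambda_0\}.
\]
\item[(iii)] If $|Y^1|\le1$, then
\[
E|\hat\mu_{\rm A}-\mu^1|\le2B_1(\gamma)+C\big[(n\delta)^{-1/2}+\{B_1(\gamma)s\lambda_0^2\}^{1/2}+s\lambda_0^2\big].
\]
\end{itemize}
\end{pro}

Part (i) is a form of double robustness for two wrong models. Its leading term is twice the product of the two approximation errors, each of which can be minimized separately. Part (ii) attains twice the bias bound of the score with the smallest mean squared relative error, although by Proposition~\ref{pro-lower}(iii) that error itself is out of reach. In (iii), the cross term, with its constant, is at most $tB_1(\gamma)+Cs\lambda_0^2/t$ for every $t>0$. For fixed $\delta$, a factor arbitrarily close to 2 is thus compatible with the remainder $n^{-1/2}+s\log(np)/n$.

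Finally, we examine the remainder in (\ref{main1}) and the cost of the search. A \emph{statistical query algorithm} (Kearns 1998) sees the distribution only through expectations of adaptively chosen functions of $(T,X)$ with values in $[-1,1]$. Each expectation is returned with an arbitrary error of at most $\tau$. This describes procedures that work by evaluating bounded losses, gradients and balance statistics.

\begin{pro} \label{pro-cost}
Let $X$ be uniform on $\{-1,1\}^p$ and $f=(1,X^\T)^\T$.
\begin{itemize}
\item[(i)] If $1\le s\le p/4$ and $s^2\log(p/s)\le n\delta$, then any score fitted from $3n$ units has
\[
EB_1(\hat\pi)\ge C^{-1}\{s\log(p/s)/(n\delta)\}^{1/2}
\]
under some correct model with $s$ nonzero slopes and $\pi^*\ge\delta$.
\item[(ii)] For $A\ge1$ and $s\ge1$ there is $c=c(A,s)>0$ with the following property for all $p\ge s$. Suppose that a deterministic algorithm makes at most $Q$ queries and, whenever $1/4\le\pi^*\le3/4$, returns $\hat\pi$ with $B_1(\hat\pi)\le A\inf_{s(\gamma)\le s+1}B_1(\gamma)+c$. Then
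\[
Q/\tau^2\ge c\,p^{\sqrt s/(5A)}.
\]
\end{itemize}
\end{pro}

In the range of (i), the remainder in (\ref{main1}) is optimal in $(n,p,s,\delta)$ whenever $\log(p/s)$ and $\log(np)$ are comparable. The exponent in (ii) is unbounded in $s$, so no fixed polynomial in $p$ suffices for any finite factor.

\section{Additional discussion} \label{sec:discussion}

\noindent\textbf{Combining fitted scores.} The candidates can be replaced by any $N$ scores fitted on the first part and trimmed at $\delta$. Examples are the likelihood and calibrated fits along their Lasso paths. Give each of their test functions mass $1/(4N)$. Conditionally on the first part, Propositions~\ref{pro-main} and \ref{pro-mean} then hold with any candidate in place of $\pi(\cdot;\gamma)$, and with $\log\{nN(1+p)\}/(n\delta)$ in place of $s\lambda_0^2$. The proofs are the same, except that Lemma~\ref{lem-net} is not needed. Each evaluation of $H_i$ now involves $O\{(N+p)\log n\}$ terms.

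\vspace{.1in}\noindent\textbf{Failure of overlap.} Suppose that $-g_0$ is the only balancing test function retained. Then $H_i(x,1/\delta)\le0$ always, and overlap enters the proof of (\ref{main1}) only when $\pi(\cdot;\gamma)$ is trimmed. Without overlap, trimming raises $B_1$ by at most $P\{\pi^*(X)<\delta\}$. Hence (\ref{main1}) holds for any distribution and any chosen $\delta$, after adding $2P\{\pi^*(X)<\delta\}$ to its right side.

\vspace{.1in}\noindent\textbf{Estimation of ATE.} Exchanging $T$ and $1-T$ gives the corresponding results for the untreated mean, and so upper bounds for the average treatment effect. As in calibrated estimation, the two arms receive separately fitted weights. We have not studied confidence intervals or numerical performance.

\vspace{.1in}\noindent\textbf{Related works on approximation factors.} For density estimation in total variation, Yatracos (1985) introduced the minimum distance method that gives the factor 3. Bousquet et al.~(2019) showed that 3 is optimal within the model and that 2 is attainable outside it. Bousquet et al.~(2021) attained 2 for a finite list of known densities with nearly optimal sample size, and Aamand et al.~(2025) found the factor $3-2/N$ for mixtures of $N$ densities. Our constants for $B_1$ are the counterparts of theirs, and our examples for $B_1$ follow similar ideas. In the present problem the reweighted distributions are unknown, and the weights must also balance covariates and control relative errors in mean square. Li et al.~(2026) obtained the optimal factor 3 for proper learners in misspecified regression. Amortila et al.~(2023) studied approximation factors for off-policy value functions.

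\vspace{.1in}\noindent\textbf{Related works on calibration and causal inference.} Step (ii1) is defensive forecasting (Vovk et al.~2005), and step (ii2) is the multiplicative update of Cesa-Bianchi et al.~(2007). Lu et al.~(2026) use a closely related rule for finitely many test functions. Deriving loss guarantees from such tests is the approach of Gopalan et al.~(2023).

Kim et al.~(2022) showed that a multicalibrated outcome regression competes with propensity weighting. The factor 2 for a single bounded outcome is implicit in their argument, which we use in Proposition~\ref{pro-mean}(iii). Gu et al.~(2026) obtained, for a partially linear coefficient, the sum of $n^{-1/2}$, an $L_2$ approximation error and a squared estimation error, up to constants. To our knowledge, the factor 2 for weights that use no outcomes, its optimality among all estimators of $\mu^1$, and both conclusions about the mean squared relative error are new.

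\section*{References}
{\small
\begin{description}\addtolength{\itemsep}{-.06in}
\item Aamand, A., Aliakbarpour, M., Chen, J.Y., and Silwal, S. (2025) ``How fast can you find a good hypothesis?'' arXiv preprint.
\item Amortila, P., Jiang, N., and Szepesv\'ari, C. (2023) ``The optimal approximation factors in misspecified off-policy value function estimation,'' arXiv:2307.13332.
\item Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.K. (1989) ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{Journal of the ACM}, 36, 929--965.
\item Bousquet, O., Braverman, M., Efremenko, K., Kol, G., and Moran, S. (2021) ``Statistically near-optimal hypothesis selection,'' \emph{Proceedings of FOCS}.
\item Bousquet, O., Kane, D., and Moran, S. (2019) ``The optimal approximation factor in density estimation,'' \emph{Proceedings of COLT}.
\item Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007) ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, 66, 321--352.
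\item Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. (2015) ``Approximate resilience, monotonicity, and the complexity of agnostic learning,'' \emph{Proceedings of SODA}.
\item Gopalan, P., Hu, L., Kim, M.P., Reingold, O., and Wieder, U. (2023) ``Loss minimization through the lens of outcome indistinguishability,'' \emph{Proceedings of ITCS}.
\item Graham, B.S., de Xavier Pinto, C.C., and Egel, D. (2012) ``Inverse probability tilting for moment condition models with missing data,'' \emph{Review of Economic Studies}, 79, 1053--1079.
\item Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026) ``Optimally taming biases in black-box models for efficient semiparametric estimation,'' arXiv:2606.06368.
\item Hainmueller, J. (2012) ``Entropy balancing for causal effects,'' \emph{Political Analysis}, 20, 25--46.
\item Imai, K. and Ratkovic, M. (2014) ``Covariate balancing propensity score,'' \emph{Journal of the Royal Statistical Society}, Ser. B, 76, 243--263.
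\item Kang, J.D.Y. and Schafer, J.L. (2007) ``Demystifying double robustness,'' \emph{Statistical Science}, 22, 523--539.
\item Kearns, M. (1998) ``Efficient noise-tolerant learning from statistical queries,'' \emph{Journal of the ACM}, 45, 983--1006.
\item Kim, M.P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022) ``Universal adaptability: Target-independent inference that competes with propensity scoring,'' \emph{Proceedings of the National Academy of Sciences}, 119, e2108097119.
\item Li, Y., Han, H., and Jun, K.-S. (2026) ``Sign betting for misspecified regression: Variance adaptivity and optimal approximation,'' arXiv:2610.20903.
\item Liu, L., Wang, X., and Wang, Y. (2023) ``Root-$n$ consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity,'' arXiv:2305.04174.
\item Lu, J., Noarov, G., and Roth, A. (2026) ``Calibrated multiaccuracy: Deterministic and randomized sample complexity,'' arXiv:2611.03305.
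\item Massart, P. (2007) \emph{Concentration Inequalities and Model Selection}, Berlin: Springer.
\item Robins, J.M. and Ritov, Y. (1997) ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Statistics in Medicine}, 16, 285--319.
\item Rosenbaum, P.R. and Rubin, D.B. (1983) ``The central role of the propensity score in observational studies for causal effects,'' \emph{Biometrika}, 70, 41--55.
\item Tan, Z. (2017) ``Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data,'' arXiv:1710.08074.
\item Tan, Z. (2020) ``Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data,'' \emph{Annals of Statistics}, 48, 811--837.
\item van der Vaart, A.W. and Wellner, J.A. (1996) \emph{Weak Convergence and Empirical Processes}, New York: Springer.
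\item Vovk, V., Takemura, A., and Shafer, G. (2005) ``Defensive forecasting,'' \emph{Proceedings of AISTATS}.
\item Wang, Y. and Shah, R.D. (2024) ``Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders,'' \emph{Annals of Statistics}, 52; arXiv:2011.08661.
\item Yatracos, Y.G. (1985) ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Annals of Statistics}, 13, 768--774.
\end{description}}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{pro}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thepro}{S\arabic{pro}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{On multiplicative updates}

Both sequential procedures are covered by one martingale bound. Let $\xi_{ik}\in[-1,1]$, $i=1,\ldots,n$, be adapted to a filtration, with $k$ in a finite set. Write $E_i$ for conditional expectation given the past before step $i$. For masses $\nu_k>0$ with sum at most 1, define
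\[
W_i(k,\eta)=\nu_k\prod_{l\le i}(1+\eta\xi_{lk}),\qquad
V_k=\frac1n\sum_iE_i\xi_{ik}^2,\qquad \ell_k=\frac{\log(n/\nu_k)}n .
\]

\begin{pro} \label{pro-update}
Suppose that $\sum_{k,\eta}\eta W_{i-1}(k,\eta)E_i\xi_{ik}\le0$ for every $i$. Then with probability at least $1-2/n$, for all $k$,
\[
\frac1n\sum_iE_i\xi_{ik}\le10(V_k\ell_k)^{1/2}+8\ell_k .
\]
\end{pro}

\begin{proof}
The total $\sum_{k,\eta}W_i(k,\eta)$ is a nonnegative supermartingale with initial value at most $|\mathcal E|\le n$. By Markov's inequality, with probability at least $1-1/n$,
\[
\prod_i(1+\eta\xi_{ik})\le n^2/\nu_k\quad\mbox{for all }(k,\eta).
\]
Next, $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$. Therefore
\[
M(k,\eta)=\prod_i(1+\eta\xi_{ik})^{-1}\exp(\eta E_i\xi_{ik}-2\eta^2E_i\xi_{ik}^2)
\]
has mean at most 1. Markov's inequality for $\sum_{k,\eta}\nu_kM(k,\eta)$ gives $M(k,\eta)\le n^2/\nu_k$ for all $(k,\eta)$, with probability at least $1-1/n$. Multiplying the two bounds and taking logarithms,
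\[
\frac1n\sum_iE_i\xi_{ik}\le2\eta V_k+4\ell_k/\eta .
\]
Choose the largest $\eta\in\mathcal E$ not exceeding $(\ell_k/V_k)^{1/2}$. It exists because this number is at least $n^{-1/2}$. The first term is then at most $2(V_k\ell_k)^{1/2}$. The second equals $8\ell_k$ if $\eta=1/2$, and is at most $8(V_k\ell_k)^{1/2}$ otherwise.
\end{proof}

\section{Technical details}

\subsection{Proofs of Propositions \ref{pro-loss} and \ref{pro-lower}}

\noindent\textbf{Proof of Proposition~\ref{pro-loss}.}
Let $f_1(X)=X$ take each of $\pm1$ with probability $q/2$ and each of $\pm a$ with probability $(1-q)/2$, where
\[
(1-q)\,a\tanh(a/2)=q\tanh(1/2).
\]
Let the true log odds be $X$ when $|X|=a$ and $-X$ when $|X|=1$. Then $E\{(2T-1)f(X)\}=0$. Both expected losses are strictly convex, and their gradients at 0 are multiples of this vector. Hence $\bar\gamma=0$, whatever the Lasso penalty, and
\[
B_1(0)=E|2\pi^*-1|\ge\tanh(a/2)\ge a/3.
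\]
At $\gamma=(0,1)^\T$ we have $B_1(\gamma)=q\sinh(1)\le a^2\sinh(1)/\{2\tanh(1/2)\}\le2a^2$. \hfill$\Box$

\vspace{.1in}\noindent\textbf{Proof of Proposition~\ref{pro-lower}.}
\emph{Reduction.} We hide variation in a continuous covariate, as in Robins \& Ritov (1997). Let $X=(Z,U)$, where $Z$ takes finitely many values, $U$ is uniform on $[0,1)$ and independent of $Z$, and $f$ depends only on $Z$. Let $V$ be a Bernoulli$(\zeta)$ variable independent of $Z$. A \emph{configuration} specifies $\pi^*$ and the law of $Y^1$ as functions of $(Z,V)$. We shall use finitely many configurations, all with the same law of $(Z,T,TY)$.

An \emph{action} is a number when $\mu^1$ is estimated, and a function of $Z$ when a score is fitted. Its loss is the absolute error, $B_1$ or $B_2^2$, as appropriate. Let $r$ be the infimum over actions of the loss averaged over configurations, and let $r_0$ be the average benchmark. We claim that it suffices to have $r>Ar_0$.

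To see this, take independent uniform variables $R_0,\ldots,R_{M-1}$ on $[0,1)$ and set
\[
V=1\{(MU+R_{\lfloor MU\rfloor})\bmod1<\zeta\}.
\]
For each value of $R$, a configuration becomes an unconfounded distribution. Its $\mu^1$ and benchmark do not depend on $R$. Consider a sample of size $n'$ and one new unit $(Z_0,U_0,V_0)$, at which a fitted score is evaluated. With probability at least $1-(n'+1)^2/M$, the values $\lfloor MU_i\rfloor$ are all distinct. Given such $U_i$, and after averaging over $R$, the $V_i$ are independent Bernoulli$(\zeta)$.

On this event, the data and $U_0$ have the same law in every configuration, and they are independent of $(Z_0,V_0)$. Given the data and $U_0$, the procedure is an action. Its risk, averaged over configurations and $R$, is therefore at least $r\{1-(n'+1)^2/M\}$. Taking $M$ large proves the claim with $c=(r-Ar_0)/2$.

\vspace{.05in}\emph{Scores in (i) and (ii).} Put $N=p+1$, and let $Z=(J,\varepsilon)$ be uniform on $\{1,\ldots,N\}\times\{-1,1\}$. Let $z_1,\ldots,z_p$ be the coordinate vectors of $\mathbb R^p$, $z_N=-\sum_{j\le p}z_j$, and $f=(1,\varepsilon z_J^\T)^\T$. The linear predictors are exactly the functions $\gamma_0+\varepsilon u_J$ with $\sum_ju_j=0$. Configuration $k\in\{1,\ldots,N\}$ has
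\[
\pi^*=(1+\theta\varepsilon t_k)/2,\qquad t_k=1\{J=k\}(1-V/\zeta)-1/N .
\]
Then $E(\pi^*|Z)$ does not depend on $k$. Keep $(N,\zeta)$ fixed and let $\theta\to0$. The choice $\gamma_0=0$, $u_j=2\theta(1\{j=k\}-1/N)$ has absolute relative error $\theta1\{J=k\}V/\zeta+O(\theta^2)$. Hence $B_1^*\le\theta/N+O(\theta^2)$ in every configuration.

Write an action as $\pi=\{1+\theta b(J,\varepsilon)\}/2$. Since $|\pi^*/\pi-1|\ge|\pi^*-\pi|$, its loss exceeds $3\theta/N$ in every configuration unless $|b|$ is bounded by a constant depending on $(N,\zeta)$. For bounded $b$, the loss is $\theta E|\varepsilon t_k-b|+O(\theta^2)$. Put $y_j=1/N+\{b(j,1)-b(j,-1)\}/2$. By the triangle inequality,
\[
NE|\varepsilon t_k-b|\ge\sum_{j\ne k}|y_j|+E|1-V/\zeta-y_k|\ge\sum_{j\ne k}|y_j|+2(1-\zeta)-|y_k| .
\]
The average over $k$ of the right side is $2(1-\zeta)+(1-2/N)\sum_j|y_j|$. This is always at least $2(1-\zeta)$.

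For a logistic action with bounded $b$, trimming is inactive and the log odds equal $2\theta b+O(\theta^3)$. Thus $\sum_ju_j=0$ forces $\sum_jy_j=1+O(\theta^2)$, and the average is at least $3-2/N-2\zeta+O(\theta^2)$. In both cases, $r>Ar_0$ follows by taking first $\zeta$ and then $\theta$ small.

\vspace{.05in}\emph{Estimators in (i).} Keep the same scores. In configuration $k$, let $Y^1=(-1)^k\varepsilon(1-2V)$ when $J=k$. Let $\bar y(k,\varepsilon)$ be the resulting mean among the treated in cell $(k,\varepsilon)$. When $J\ne k$, let $Y^1=\pm1$ be independent of $V$ with mean $\bar y(J,\varepsilon)$. The law of $(Z,T,TY)$ is then the same for all $k$. In cell $(k,\varepsilon)$ of configuration $k$,
\[
\bar y-E(Y^1|Z)=\frac{\mathrm{cov}(\pi^*,Y^1|Z)}{E(\pi^*|Z)}=2(-1)^k\theta(1-\zeta)+O(\theta^2).
\]
The values of $\mu^1$ in configurations 1 and 2 therefore differ by $4\theta(1-\zeta)/N+O(\theta^2)$. Using only these two gives $r\ge2\theta(1-\zeta)/N+O(\theta^2)$, which suffices.

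\vspace{.05in}\emph{Part (iii).} Let $Z$ be uniform on $\{1,\ldots,p\}$, $f_j=1\{Z=j\}$, $Y^1=0$ and $\zeta=2\delta/(1-2\delta)$. In configuration $k$, let $\pi^*=2\delta$ when $Z\ne k$. When $Z=k$, let $\pi^*=1/2$ if $V=1$ and $\pi^*=\delta$ if $V=0$. Then $E(\pi^*|Z)=2\delta$ throughout, and
\[
\omega:=\mathrm{var}\{\pi^*/(2\delta)\,|\,Z=k\}=(1-4\delta)/(8\delta)\in[1/(16\delta),\,p].
\]
The logistic score equal to $1/2$ in cell $k$ and $2\delta$ elsewhere has $B_2^2\le1/p$. For an action $\pi$, put $a_j=2\delta/\pi(j)$. Its average loss is
\[
\frac1p\sum_j\{(a_j-1)^2+\omega a_j^2/p\}\ge\frac{\omega}{p+\omega}\ge\frac1{32\delta p}.
\]

\emph{Part (iv).} Let $Z$ be Bernoulli$(a)$ for some $a\in(0,1)$, with $f_1=Z$ and any remaining $f_j$ equal to 0. Put $\zeta=\delta^{1/2}$. When $Z=0$, let $\pi^*=1/2$ and $Y^1=0$. When $Z=1$, configuration 1 has
\[
(\pi^*,Y^1)=(1/2,\,a^{-1/2})\ \mbox{ if }V=1,\qquad(\pi^*,Y^1)=(\delta,\,-a^{-1/2})\ \mbox{ if }V=0 .
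\]
In the same cell, configuration 2 has the constant score $\zeta/2+(1-\zeta)\delta$, and $Y^1$ follows the law of the treated outcomes in configuration 1. The observed laws agree, and $E(Y^1)^2=1$ in both.

The means are $-a^{1/2}\{1-O(\delta^{1/2})\}$ and $a^{1/2}\{1-O(\delta^{1/2})\}$, so $r\ge a^{1/2}\{1-O(\delta^{1/2})\}$. In configuration 1, $B_2(0)\le a^{1/2}$. In configuration 2 the model is correct. Hence $r_0\le a^{1/2}/2$, and $r>Ar_0$ for small $\delta$. \hfill$\Box$

\subsection{Proofs of Proposition \ref{pro-main} and Corollary \ref{cor-proper}}

Fix $\gamma$, let $S$ be its support together with 0, and put $\epsilon=s^{1/2}\lambda_0\le1$. For $x\ge-1$, define
\[
\phi(x)=\begin{cases}x^2/(1+x^2),&x\le1,\\ x/2,&x>1,\end{cases}\qquad\psi(x)=\min(x^2,4|x|).
\]
Then $\min(x^2,|x|)/2\le\phi(x)\le|x|/2$. The function $\psi$ is increasing in $|x|$ and has Lipschitz constant 8.

\begin{lem} \label{lem-net}
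With probability at least $1-1/n$, some candidate $v$ for $S$ satisfies
\begin{align}
B_1(1/v)\le B_1(\gamma)+C\epsilon^2,\qquad
\Psi:=E\psi(\pi^*v-1)\le\min\{B_2^2(\gamma),4B_1(\gamma)\}+C\epsilon^2 . \label{net}
\end{align}
\end{lem}

\begin{proof}
For $1<u<1/\delta$, the inequality $v_{\gamma'}(x)>u$ means $\gamma'^\T f(x)+\log(u-1)<0$. As $\gamma'$ varies over the vectors supported on $S$, these sets of $(x,u)$ form a class of VC dimension at most $s$. By Lemma~\ref{lem-tools}(i), this justifies the count of candidates.

Almost surely $\gamma^\T f(X_i)+\log(U_i-1)\ne0$ for every $i$. A nearby rational vector then has the same pattern as $\gamma$, and hence so does some candidate $v$. By Lemma~\ref{lem-tools}(i), with probability at least $1-1/n$, the indicators for $v$ and $v_\gamma$ disagree at a new $(X,U)$ with probability at most $Cs\log(n)/n$. The latter probability equals $E|v-v_\gamma|/(1/\delta-1)$, so $E|v-v_\gamma|\le C\epsilon^2$.

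By overlap, $|\pi^*v_\gamma-1|\le|\pi^*/\pi(\cdot;\gamma)-1|$. Both claims now follow from the Lipschitz properties of $|\cdot|$ and $\psi$.
\end{proof}

\begin{lem} \label{lem-point}
For $z>0$ and $\rho\ge0$,
\begin{align}
\phi(\rho-1)&\le\psi(z\rho-1)+\kappa(z)(1-\rho), \label{point1}\\
\kappa^2(z)(1+\rho)&\le C\{\phi(\rho-1)+\psi(z\rho-1)\}. \label{point2}
\end{align}
\end{lem}

\begin{proof}
Put $x=\rho-1$. We first prove (\ref{point1}) with $(z\rho-1)^2$ in place of $\psi(z\rho-1)$. Direct expansion gives
\[
(z\rho-1)^2+2z(z-1)(1-\rho)=z^2x^2+(z-1)^2 .
\]
The minimum of the right side over $z$ is $x^2/(1+x^2)$. If $x>1$, the right side increases on $z\ge1/2$, where it is at least $(x^2+1)/4\ge x/2$. So it is at least $\phi(x)$ whenever $z\ge1/2$. This settles the case $\kappa(z)=2z(z-1)$, and two cases remain.
\begin{itemize}
\item Suppose that $\kappa(z)=1/2<2z(z-1)$. For $\rho\ge1$, lowering the coefficient of $1-\rho$ preserves the inequality. For $\rho<1$, we have $\kappa(z)(1-\rho)=|x|/2\ge\phi(x)$.
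\item Suppose that $z<1/2$. For $\rho\le2$, $(z\rho-1)^2\ge(\rho/2-1)^2$, and the case $z=1/2$ applies. For $\rho>2$, we have $\kappa(z)(1-\rho)=\phi(x)$.
\end{itemize}
This proves (\ref{point1}) unless $z\rho-1>4$. In that event, if $z\le1/2$, then $\rho>2$ and again $\kappa(z)(1-\rho)=\phi(x)$. If $z>1/2$, then
\[
\phi(x)-\kappa(z)(1-\rho)\le|x|\le2z\rho\le4(z\rho-1).
\]

For (\ref{point2}), if $|x|\ge1/2$ then $1+\rho\le5|x|\le C\phi(x)$. If $|x|<1/2$, then $1+\rho\le3$ and $|z-1|\le2(|z\rho-1|+|x|)$. The bound $|\kappa(z)|\le\min(1/2,3|z-1|)$ completes the proof.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{pro-main}.}
Let $\bar E$ denote expectation over a new $X$ and a uniform index $i\le n$, with the data held fixed. Under $\bar E$, write $w=w_i(X)$ and $\rho=\pi^*(X)w$.

Condition on the first part. For every $x$,
\[
H_i\{x,w_i(x)\}\{1-\pi^*(x)w_i(x)\}\le0 .
\]
Indeed, by continuity the first factor can be negative only if $w_i(x)=1$, and then the second is nonnegative. The first can be positive only if $w_i(x)=1/\delta$, and then the second is nonpositive by overlap. Hence Proposition~\ref{pro-update} applies to $\xi_{ik}=\delta h_k\{X_i,w_i(X_i)\}\{1-T_iw_i(X_i)\}$.

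Since $E\{(1-Tw)^2|X\}\le(1+\rho)/\delta$, we obtain with probability at least $1-2/n$, for all $k$,
\begin{align}
\bar E\{h_k(1-\rho)\}\le10\,\epsilon_k\big[\bar E\{h_k^2(1+\rho)\}\big]^{1/2}+8\epsilon_k^2,\qquad
\epsilon_k^2=\frac{\log(n/\nu_k)}{n\delta}. \label{calib}
\end{align}
Let $\Omega$ be the event that (\ref{net}) and (\ref{calib}) hold, so that $P(\Omega)\ge1-3/n$. We work on $\Omega$. Note that $\epsilon_k\le C\lambda_0$ for the test functions $\pm g_j$, and $\epsilon_k\le C\epsilon$ for those of $v$.

Taking $h_k=-1$ in (\ref{calib}) and using $\lambda_0\le1$ gives
\begin{align}
\bar E(1+\rho)\le C. \label{mass}
\end{align}
Taking $h_k=\pm g_j$ then gives (\ref{main3}).

Next take $h=[n(v-w)]_1$, for which $|v-w|\le h(v-w)+1/n$. As in (\ref{idea}), and by (\ref{net}), (\ref{calib}) and (\ref{mass}),
\begin{align}
E(\pi^*|\hat w-v|)\le\bar E(\pi^*|w-v|)\le\bar E\{h(1-\rho)\}+B_1(1/v)+1/n\le B_1(\gamma)+C\epsilon. \label{dist}
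\end{align}
Because $B_1(\hat\pi_\SCAL)\le E(\pi^*|\hat w-v|)+B_1(1/v)$, this proves (\ref{main1}).

Finally, put $\Phi=\bar E\phi(\rho-1)$. Apply Lemma~\ref{lem-point} with $z=v/w$, so that $z\rho=\pi^*v$, and apply (\ref{calib}) to $\kappa(v/w)$. This gives
\[
\Phi\le\Psi+C\epsilon(\Phi^{1/2}+\Psi^{1/2})+C\epsilon^2.
\]
Either $\Phi^{1/2}\le\epsilon$, or we may divide by $\Phi^{1/2}+\Psi^{1/2}\ge\epsilon$. In both cases,
\begin{align}
\Phi^{1/2}\le\Psi^{1/2}+C\epsilon\le\min\{B_2(\gamma),2B_1^{1/2}(\gamma)\}+C\epsilon. \label{Phi}
\end{align}
Since $\rho\le1/\delta$, we have $(\rho-1)^2\le(2/\delta)\phi(\rho-1)$. Jensen's inequality yields $B_2^2(\hat\pi_\SCAL)\le2\Phi/\delta$, and hence (\ref{main2}). \hfill$\Box$

\vspace{.1in}\noindent\textbf{Proof of Corollary~\ref{cor-proper}.}
The infimum is at most 1, as is seen by letting the intercept tend to infinity. Fix $\gamma$ within $\epsilon=s^{1/2}\lambda_0$ of it, and work on $\Omega$. Let $D(v')=E(\pi^*|\hat w-v'|)$, and let $\tilde D(v')$ be its sample version in the corollary.

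Each summand of $\tilde D(v')$ is at most $1/\delta$ and has second moment at most $D(v')/\delta$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
\[
|\tilde D(v')-D(v')|\le C\{\epsilon D^{1/2}(v')+\epsilon^2\}
\]
for all candidates with $|S|\le s$. By (\ref{dist}), $D(v)\le B_1(\gamma)+C\epsilon\le C$. Thus $\tilde D(\hat v)\le\tilde D(v)$ implies first $D(\hat v)\le C$, and then $D(\hat v)\le B_1(\gamma)+C\epsilon$. Adding (\ref{main1}) gives the result. \hfill$\Box$

\subsection{Proof of Proposition \ref{pro-mean}}

\noindent\textbf{Part (i).} Given the first two parts of the sample, the absolute bias is at most
\[
B_1(\hat\pi_\SCAL)\|m^*-\alpha^\T g\|_\infty+\|\alpha\|_1\max_j|E\{(\pi^*\hat w-1)g_j\}|,
\]
and the variance is at most $\sigma^2\bar E\rho/(n\delta)$. On $\Omega$, use (\ref{main1}), (\ref{main3}) and (\ref{mass}). Off $\Omega$, the quantities $B_1(\hat\pi_\SCAL)$, the maximum over $j$ and $\bar E\rho$ are each at most $1/\delta$. Since $P(\Omega^c)/\delta\le3\lambda_0^2$, the claim follows. \hfill$\Box$

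\vspace{.1in}Part (ii) rests on the next inequality. For $L>0$, put $G_L(y)=[y]_L-[y]_L^2/(2L)$. This function is nondecreasing in $y$, and $G_L(y)\ge y-y^2/(2L)$.

\begin{lem} \label{lem-winsor}
Let $\beta>0$ and $K\in(0,\infty]$. Put $L=\beta$ if $K\ge\beta/2$, and $L=K$ otherwise. Then for all $y$ and $\rho\ge0$, with $u=[y]_K$,
\[
G_L(y)-\rho\left\{u+\left(\frac1\beta-\frac1{2L}\right)u^2\right\}\le\beta\,\phi(\rho-1).
\]
\end{lem}

\begin{proof}
By scaling, assume $\beta=1$, and put $x=\rho-1$. For every real $t$,
\begin{align}
t-\frac{t^2}2-\rho\left(t+\frac{t^2}2\right)\le\frac{x^2}{2(2+x)}\le\phi(x). \label{basic}
\end{align}

Suppose first that $K\ge1/2$, so the left side is $G_1(y)-\rho(u+u^2/2)$. If $y\le K$, then $y\le u$, and $t=[u]_1$ satisfies $G_1(y)\le t-t^2/2$ and $u+u^2/2\ge t+t^2/2$. Thus (\ref{basic}) applies. If $y>K$, the left side is at most $1/2-5\rho/8$, which is negative for $\rho\ge1$. For $\rho=1-a<1$,
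\[
\frac12-\phi(x)=\frac{\rho(1+a)}{2(1+a^2)}\le\frac{5\rho}8,
\]
because $5a^2-4a+1>0$.

Now suppose that $K<1/2$. The left side is $(1-\rho)\{u-u^2/(2K)\}-\rho u^2$. For $\rho\le1$, this is at most the left side of (\ref{basic}) at $t=u$. For $\rho>1$, it is at most $3xt/2-(1+x)t^2$, where $t=|u|\le1/2$. If $x\le1$, this is at most $9x^2/\{16(1+x)\}\le\phi(x)$. If $x>1$, it is at most $x(3t/2-t^2)\le x/2=\phi(x)$.
\end{proof}

\noindent\textbf{Part (ii).} Take $\sigma=1$ and condition on the first two parts of the sample. Apply Lemma~\ref{lem-winsor} with $K=\hat K$, $y=Y$ and $\rho=\pi^*(X)w_i(X)$. Average over $i$, multiply by $T/\pi^*(X)$, and average over the third part. The result is
\[
\tilde E\frac{TG_L(Y)}{\pi^*}-\hat\mu_{\rm W}\le\left(\frac1\beta-\frac1{2L}\right)\tilde E(T\hat w[Y]_{\hat K}^2)+\beta\tilde\Phi,
\]
where $\tilde\Phi=\tilde E\{(T/\pi^*)\,n^{-1}\sum_i\phi(\pi^*w_i-1)\}$ has conditional mean $\Phi$.

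The first term on the right is at most $1/\beta-1/(2L)$. Indeed, if $L=\beta$, its coefficient is positive and the weighted second moment is at most 1. Otherwise $\hat K$ is finite, and that moment equals 1 by continuity. Also, for every fixed $L$, we have $EG_L(Y^1)\ge\mu^1-1/(2L)$. It follows that, for all $\beta>0$,
\[
\mu^1-\hat\mu_{\rm W}\le\frac1\beta+\beta\tilde\Phi+\Delta,\qquad
\Delta=\sup_{L>0}\left|\tilde E\frac{TG_L(Y)}{\pi^*}-EG_L(Y^1)\right|.
\]
Minimize over $\beta$, and repeat the argument for $-Y$, with corresponding supremum $\Delta'$. Then
\[
|\hat\mu_{\rm W}-\mu^1|\le2\tilde\Phi^{1/2}+\Delta+\Delta'.
\]

Let $y_+$ and $y_-$ be the positive and negative parts of $y$. We have $G_L(y)=G_L(y_+)+G_L(y_-)-2[y_-]_L$. Each of $G_L(y_+)$, $G_L(y_-)$ and $[y_-]_L$ lies in $[0,|y|]$ and is continuous and nondecreasing in $L$. The envelope $T|Y|/\pi^*$ has second moment at most $1/\delta$. Lemma~\ref{lem-tools}(ii) thus gives $E(\Delta+\Delta')\le C(n\delta)^{-1/2}$.

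Finally, $E\tilde\Phi^{1/2}\le E\Phi^{1/2}\le B_2(\gamma)+C\epsilon$. Here we use Jensen's inequality, (\ref{Phi}) on $\Omega$, and $\Phi\le1/\delta$ off $\Omega$. \hfill$\Box$

\vspace{.1in}\noindent\textbf{Part (iii).} Condition on the first two parts of the sample, and suppose that $\Omega$ holds. By (\ref{mass}), each summand of $\hat\mu_{\rm A}$ has conditional second moment at most $C/\delta$. The martingale part of $\hat\mu_{\rm A}$ therefore has mean absolute value at most $C(n\delta)^{-1/2}$. With $\bar m=n^{-1}\sum_im_i$, the rest of $\hat\mu_{\rm A}-\mu^1$ is
\begin{align}
E\{(\pi^*v-1)(m^*-\bar m)\}+E\{\pi^*(\hat w-v)(m^*-\bar m)\}, \label{aipw}
\end{align}
where the expectations are over a new $X$. By (\ref{net}), the first term is at most $2B_1(\gamma)+C\epsilon^2$ in absolute value.

For the second term, apply Proposition~\ref{pro-update} to $e\delta T_i\{\hat w(X_i)-v(X_i)\}\{Y_i-m_i(X_i)\}/2$, indexed by all pairs $(v,e)$. Its hypothesis holds because $t\{y-\mathrm{sign}(t)\}\le0$ for $|y|\le1$. With probability at least $1-2/n$, the second term is bounded in absolute value by
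\[
C\epsilon\,\big[\delta E\{\pi^*(\hat w-v)^2\}\big]^{1/2}+C\epsilon^2.
\]
Let $\chi(t)=\min(t^2,|t|)$. Since $\delta\le\pi^*$ and $\delta|w-v|\le1$,
\[
\delta\pi^*(w-v)^2\le\chi(\rho-\pi^*v)\le4\chi(\rho-1)+4\chi(\pi^*v-1).
\]
By Jensen's inequality, (\ref{net}) and (\ref{Phi}),
\[
\delta E\{\pi^*(\hat w-v)^2\}\le C(\Phi+\Psi)\le C\{B_1(\gamma)+\epsilon^2\}.
\]
This bounds (\ref{aipw}) as required. The exceptional events have total probability at most $5/n$, and the error never exceeds $C/\delta$. They contribute at most $C\lambda_0^2$. \hfill$\Box$

\subsection{Proof of Proposition \ref{pro-cost}}

For a set $S\subset\{1,\ldots,p\}$ of size $s$, write $L_S=\sum_{j\in S}X_j$. We use Khintchine's inequality in the form that a sum of $k$ independent signs has mean absolute value at least $(k/2)^{1/2}$.

\vspace{.1in}\noindent\textbf{Part (i).} Take $Y^1=0$ and the family of sets in Lemma~\ref{lem-tools}(iii). Let $\pi_S$ have log odds $\log\{\delta/(1-\delta)\}+1+aL_S$, where $a^2=c_0\log(p/s)/(n\delta)$ and $c_0\le1$. Then $as\le1$, so $\delta\le\pi_S\le e^2\delta$. For distinct sets in the family,
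\[
\delta E|1/\pi_S-1/\pi_{S'}|\ge C^{-1}aE|L_S-L_{S'}|\ge C^{-1}as^{1/2}.
\]
The Kullback--Leibler divergence between the samples is at most $Cn\delta a^2s=Cc_0s\log(p/s)$. Under $\pi_S$, we have $B_1(\hat\pi)\ge\delta E|1/\hat\pi-1/\pi_S|$. For small $c_0$, the claim follows by applying Lemma~\ref{lem-tools}(iv) to the test that selects the $1/\pi_S$ nearest to $1/\hat\pi$ in $L_1$. \hfill$\Box$

\vspace{.1in}\noindent\textbf{Part (ii).} We use a duality argument of the kind in Dachman-Soled et al.~(2015). Let $d=\lfloor\sqrt s/(5A)\rfloor$. Suppose that $P$ is a multilinear polynomial in $(X_j)_{j\in S}$ of degree at most $d$, bounded by 1 on the cube. Then $t\mapsto P(t,\ldots,t)$ is bounded by 1 on $[-1,1]$, and its derivative at 0 is $E(PL_S)$. Bernstein's inequality for polynomials gives $|E(PL_S)|\le d$.

By the Hahn--Banach theorem, there is a function $R_S$ of $(X_j)_{j\in S}$ such that $E|R_S|\le d$ and $F_S=L_S-R_S$ is orthogonal to all polynomials of degree at most $d$. It satisfies $|R_S|\le d2^s$. Put $\pi_0=1/2$ and $\pi_S=(1+\theta F_S)/2$, with $\theta$ so small that $|\theta F_S|\le1/2$.

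The benchmark is 0 under $\pi_0$. Under $\pi_S$, the linear predictor $2\theta L_S$ shows that it is at most $\theta d+O(\theta^2)$, where the constant depends only on $s$. For any score $\pi$, the sum of its values of $B_1$ under $\pi_0$ and $\pi_S$ is at least
\[
E|\pi_S-\pi_0|\ge\theta\{(s/2)^{1/2}-d\}/2\ge A\theta d+\theta\sqrt s/20 .
\]
Hence, for small $\theta$ and $c$ depending only on $(A,s)$, no score meets the guarantee under both $\pi_0$ and $\pi_S$.

Greedy selection yields $M\ge\binom p{d+1}/\binom s{d+1}^2$ sets whose pairwise intersections have size at most $d$. Each $F_S$ is a combination of monomials of degree above $d$ in the coordinates of $S$. The functions $F_S$ for these sets are therefore orthogonal.

For a query $h$, the expectations under $\pi_S$ and $\pi_0$ differ by $\theta E[F_S\{h(1,X)-h(0,X)\}/2]$. By Bessel's inequality, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ of the sets. Answer every query exactly as under $\pi_0$. If $Q/\tau^2<M$, these answers are also valid under some $\pi_S$, which is a contradiction. Since $d+1>\sqrt s/(5A)$, the result follows after decreasing $c$ if necessary. \hfill$\Box$

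\subsection{Technical tools}

The following results are used without proof. For (i) see Blumer et al.~(1989); for (ii), van der Vaart \& Wellner (1996, Theorems 2.6.7 and 2.14.1); and for (iii) and (iv), Massart (2007, Lemma 4.10 and Corollary 2.18).

\begin{lem} \label{lem-tools}
\begin{itemize}
\item[(i)] The negativity sets of an affine space of functions of dimension at most $s$ have VC dimension at most $s$, and produce at most $(n+1)^s$ patterns on $n$ points. Fix one such set, and let $nt\ge8$. The probability that another one agrees with it on $n$ independent observations, while their symmetric difference has probability above $t$, is at most $2(2n+1)^s2^{-nt/2}$.
\item[(ii)] Let $\{h_L:L>0\}$ be measurable functions that are pointwise continuous and nondecreasing in $L$, with $|h_L|\le F$. For an average $\tilde E$ over $n$ independent observations, $E\sup_L|\tilde Eh_L-Eh_L|\le C(EF^2/n)^{1/2}$.
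\item[(iii)] If $1\le s\le p/4$, there are at least $\exp\{s\log(p/s)/5\}$ subsets of $\{1,\ldots,p\}$ of size $s$ whose pairwise symmetric differences have size at least $s/2$.
\item[(iv)] If $M\ge2$ distributions have pairwise Kullback--Leibler divergences at most $(\log M)/2$, then every test among them errs with probability at least $1/7$ under one of them.
\end{itemize}
\end{lem}

\end{document}
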